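\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}
\setenumerate[0]{label=\textnormal{(\roman*)}}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eqd}{\overset{d}{=}}
\DeclareMathOperator{\vvec}{vec}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\begin{document}

\title[Vasicek-type models with unknown reversible noise]{Identification and estimation of multivariate Vasicek-type models with unknown time-reversible noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Vasicek model, Ornstein-Uhlenbeck process, time reversibility, identifiability, long memory, limiting distribution}
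\subjclass[2020]{62M09, 60G10, 91G30}

\begin{abstract}
The mean-reversion matrix of a generalized Vasicek model cannot be recovered without some information on the noise, and usually the noise covariance is taken as known. We replace this knowledge by a symmetry, the time reversibility of the noise increments. For reversible noise with a moment of order $p>1$ and a trivial remote past, we determine exactly which stable matrices are compatible with the law of the rates. If the noise is the sum of a purely non-Gaussian part and an independent non-resonant Gaussian part, such as a mixture of fractional Brownian motions, identification is equivalent to a finite rank condition. We construct an estimator on a compact parameter set that does not use the law of the noise and is strongly consistent whenever the matrix is identified. If, moreover, the noise is a local function of fractional Brownian motions and a L\'evy process, the estimator is asymptotically normal at rate $\sqrt T$, under a non-degeneracy condition implied by the rank condition. This covers all Hurst indices, Hermite processes of every order, and $\alpha$-stable noise with $\alpha>1$.
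\end{abstract}

\maketitle
{\footnotesize\tableofcontents}

\section{Introduction}

A model for several interest rates should tell how fast each rate returns to its long-term level and how the rates act on each other. In the model of Vasicek \cite{Vas} and its multivariate version \cite{Lan}, both are described by one matrix, and the shocks are Brownian. Later models allow memory and non-Gaussian shocks through fractional Brownian motion (fBm) \cite{CR} or Hermite processes \cite{NT}. Since the true noise is unknown, one would like to estimate the matrix without choosing between such models.

Ilmonen, Laurikkala, Ralchenko, Sottinen and Viitasaari \cite{ILRSV}, building on \cite{VVITT}, pursue this aim for the equation
\begin{equation}\label{eq:model}
dr_t=\Theta(b-r_t)\,dt+dX_t,
\end{equation}
where $X$ has stationary increments. (We absorb their volatility matrix into $X$.) They estimate a positive definite $\Theta$ from an algebraic Riccati equation, which requires the covariance function of the noise to be known up to scale. The estimator inherits the rate of the sample covariances, which is $T^{2-2H}$ for fBm with Hurst index $H>3/4$. Similarly, for a known Hermite noise of order $q\ge2$, the estimator in \cite{NT} has rate $T^{2(1-H)/q}$ and a non-Gaussian limit. Some information on the noise is unavoidable, because every continuous stationary process solves a Langevin equation with every positive definite $\Theta$ \cite{VVITT}.

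The examples proposed in \cite{ILRSV} include fBm, Hermite processes, L\'evy processes and their linear combinations. These have a common feature that is not used there: their increments have the same law when time is reversed. In this article, we determine when this symmetry alone identifies $\Theta$, and we turn it into an estimator. Our only other standing assumptions are a moment of order $p>1$ and a trivial remote past. The matrix $\Theta$ need not be symmetric, and the components of $X$ may be dependent.

Theorem \ref{thm:set} describes all matrices that cannot be distinguished from $\Theta$. For a large class of noises, Theorem \ref{thm:rank} reduces identification to a linear system. It reveals two mechanisms. A single non-Gaussian source identifies the entire matrix if it satisfies the Kalman controllability condition. Purely Gaussian noise, which never identifies the parameter of a single rate, can identify $\Theta$ when interacting rates have different memories. Theorems \ref{thm:cons} and \ref{thm:CLT} treat the estimator that makes the residuals as reversible as possible. It is consistent whenever $\Theta$ is identified. For the noises listed above, it is asymptotically normal at rate $\sqrt T$ under a non-degeneracy condition. The reason is that local observables which change sign under time reversal have short memory, however long the memory of the underlying fBm is (Lemma \ref{lem:odd}).

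The link between reversibility and Gaussianity goes back to Weiss \cite{Wei}; see \cite{CHT} for the multivariate case. These results concern linear processes with independent and identically distributed innovations, whereas the dependence of our noise is unknown. Hayden, Yuan and Gon\c{c}alves \cite{HYG} identify minimum-phase networks with rational spectra when each node has its own uncorrelated noise. Recke and Hansen \cite{RH} study identification from the stationary marginal law under L\'evy noise. For a known fBm, likelihood methods are available \cite{KL}. We are not aware of an earlier identification criterion or estimator for the matrix $\Theta$ under reversibility alone.

Several ideas in the proofs come from elsewhere. Dispersive dynamics are known to drive mixing random fields towards Gaussian laws \cite{DKS}. To avoid mixing rates, we use martingale approximation in the spirit of \cite{Gor,PW} and McLeish's product \cite{McL}. The eigenvector form of the rank condition is modeled on the Hautus test \cite{Hau}. Characteristic functions were used to test reversibility in \cite{CCK}. Our cumulant estimate adapts the method of Breuer and Major \cite{BM}, and the minimum distance argument follows \cite{PP}.

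Section \ref{sec:main} states the results and gives examples. Section \ref{sec:proof} contains the proofs.

\section{Main results}\label{sec:main}

We work on a standard probability space $(\Omega,\F,\mathbb P)$ with a measurable measure-preserving flow $(\tau_t)_{t\in\R}$. A \emph{noise} is a centered, jointly measurable, vector-valued process $(X_t)_{t\in\R}$ whose increments are stationary in the sense that $X_{s+t}-X_s=X_t\circ\tau_s$. It is \emph{reversible} if $(X_t)_{t\in\R}\eqd(-X_{-t})_{t\in\R}$. A real matrix is called \emph{stable} if its eigenvalues have positive real parts.

We consider \eqref{eq:model} with a stable $\Theta\in\R^{d\times d}$, a vector $b\in\R^d$, an arbitrary random initial value $r_0$, and a $d$-dimensional noise $X$.

\begin{ass}\label{ass:main}
$ $
\begin{enumerate}
\item We have $\sup_{|t|\le1}\E|X_t|^p<\infty$ for some $p\in(1,2]$.
\item There is a $\sigma$-field $\F_0$ such that the $\sigma$-fields $\F_t=\tau_t^{-1}\F_0$ increase, generate $\F$, and have trivial intersection.
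\item The noise $X$ is reversible.
\end{enumerate}
\end{ass}

Part (ii) imposes no rate on the loss of memory. By the zero-one law, it holds when the flow is the shift of the increments of a L\'evy process, and $X$ may then be any noise built from that process.

The stationary solution and its discounted future are
\[
U_t=\Theta\int_0^\infty e^{-\Theta u}(X_t-X_{t-u})\,du,
\qquad
Y_t=\int_0^\infty e^{-\Theta u}U_{t+u}\,du .
\]
Both are stationary and continuous in $L^p$, and $Y'=\Theta Y-U$. As in \cite{ILRSV}, subtracting the equations for $r$ and $U$ gives
\begin{equation}\label{eq:link}
r_t=b+U_t+e^{-\Theta t}(r_0-b-U_0).
\end{equation}

\begin{definition}
A stable matrix $A$ is \emph{compatible} if the noise
\[
X^A_t=U_t-U_0+A\int_0^tU_s\,ds
\]
is reversible. We denote the set of compatible matrices by $\mathcal C$ and say that $\Theta$ is \emph{identified} if $\mathcal C=\{\Theta\}$.
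\end{definition}

This is the usual notion of identification. If $A\in\mathcal C$, then $b+U$ solves \eqref{eq:model} with the matrix $A$ and the noise $X^A$, which satisfies Assumption \ref{ass:main}. Conversely, suppose that a second model satisfying Assumption \ref{ass:main}, with matrix $A$, produces the same law of $r$. Letting time tend to infinity in \eqref{eq:link} shows that its mean level is $b$ and that its noise has the law of $X^A$. Hence $A\in\mathcal C$.

For a Schwartz function $\varphi:\R\to\R^d$, we write $\int\varphi^\top dX=-\int\varphi'(t)^\top X_t\,dt$ and $\check\varphi(t)=\varphi(-t)$. The zero random variable counts as Gaussian.

\begin{definition}\label{def:N}
Let $Q\in\R^{d\times d}$. The process $QY$ is a \emph{Gaussian factor} if, for all real Schwartz functions $\psi$ and $\varphi$, the variable $g=\int\psi(t)^\top QY_t\,dt$ is Gaussian and, with $h=\int\varphi^\top dX$,
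\begin{equation}\label{eq:stein}
\E[ge^{ih}]=i\,\E[gh]\,\E[e^{ih}].
\end{equation}
In this case we put $\Gamma_Q(t)=\E[Y_t(QY_0)^\top]$. For $A\in\R^{d\times d}$, let $\mathcal N_A$ be the set of all $Q$ such that $QY$ is a Gaussian factor and
\begin{equation}\label{eq:sym}
A\Theta\,\Gamma_Q(t)-\Gamma_Q''(t)\quad\text{is symmetric for every }t\in\R .
\end{equation}
We say that $\Theta$ is \emph{regular} if $\mathcal N_\Theta=\{0\}$.
\end{definition}

Identity \eqref{eq:stein} expresses that the residual in the regression of $h$ on $g$ is independent of $g$. The function $\Gamma_Q$ is twice continuously differentiable, see Lemma \ref{lem:N}.

\begin{thm}\label{thm:set}
Let Assumption \ref{ass:main} hold. A stable matrix $A$ is compatible if and only if $A-\Theta\in\mathcal N_A$. In particular, if the process $v^\top Y$ is non-Gaussian for every nonzero $v\in\R^d$, then $\Theta$ is identified and regular.
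\end{thm}

Thus any ambiguity lies in directions in which an independent Gaussian process splits off, and there it is a second-order question. For square-integrable noise, let $\gamma_Y(t)=\E[Y_tY_0^\top]$. With $A=\Theta+Q$, condition \eqref{eq:sym} says that the Riccati expression
\[
Q\Theta\gamma_Y(t)Q^\top+\big(\Theta^2\gamma_Y(t)-\gamma_Y''(t)\big)Q^\top
\]
has no antisymmetric part. Regularity refers to the linearization of this condition at $Q=0$. Under the next assumption, we can decide exactly when these equations have a nonzero solution.

\begin{ass}\label{ass:factor}
We have $X=\sigma Z+G$, where $\sigma\in\R^{d\times m}$, and $Z$ and $G$ are independent noises satisfying Assumption \ref{ass:main}(i). Either term may be absent. Moreover:
\begin{enumerate}
\item The noise $Z$ is \emph{purely non-Gaussian}. That is, a generalized process $\sum_{k=1}^n v_k^\top d^kZ/dt^k$ with $v_k\in\R^m$ is Gaussian only if all $v_k$ vanish.
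\item The noise $G$ is Gaussian and \emph{non-resonant}. That is, $dG/dt$ has a spectral density of the form of a finite sum $\sum_l f_l(\omega)\Sigma_l$. Here the $\Sigma_l$ are real symmetric matrices, and the $f_l$ are real even functions that are linearly independent over the real polynomials in $\omega^2$.
\end{enumerate}
\end{ass}

This assumption concerns only the true noise. Competing models need only satisfy Assumption \ref{ass:main}, and none of $m$, $\sigma$, $f_l$ and $\Sigma_l$ is known.

\begin{thm}\label{thm:rank}
Let Assumptions \ref{ass:main} and \ref{ass:factor} hold. The following are equivalent.
\begin{enumerate}
\item $\Theta$ is identified.
\item $\Theta$ is an isolated point of $\mathcal C$.
\item $\Theta$ is regular.
\item The only $Q\in\R^{d\times d}$ such that
\begin{equation}\label{eq:rank}
Q\Theta^k\sigma=0\quad\text{and}\quad Q\Theta^k\Sigma_l\text{ is symmetric},\qquad\text{for all }l\text{ and }0\le k<d,
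\end{equation}
is $Q=0$.
\end{enumerate}
If every eigenvalue of $\Theta$ has geometric multiplicity one, they are also equivalent to:
\begin{enumerate}[start=5]
\item For every left eigenvector $v\in\C^{1\times d}$ of $\Theta$, either $v\sigma\neq0$ or the vectors $v\Sigma_l$ span a complex space of dimension at least two.
\end{enumerate}
\end{thm}

We turn to estimation from the path $(r_t)_{0\le t\le T}$. Let $\mathcal A$ be a compact set of stable matrices containing $\Theta$. Put $\|\varphi\|_*=\int(|\varphi|+|\varphi'|)$. Fix a sequence $(\varphi_k)_{k\ge1}$ that is $\|\cdot\|_*$-dense in $C_c^\infty(\R;\R^d)$, such that $\varphi_k$ is supported in $[-k,k]$ and $\|\varphi_k\|_*\le k$. One obtains such a sequence by inserting zeros into any dense sequence.

\begin{definition}\label{def:est}
Define the smoothed residuals
\[
x^A_t(\varphi)=\int\big(A^\top\varphi(u)-\varphi'(u)\big)^\top r_{t+u}\,du .
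\]
For $2k<T$, let
\[
D_{T,k}(A)=\frac1T\int_k^{T-k}\Big(e^{ix^A_t(\varphi_k)}-e^{ix^A_t(\check\varphi_k)}\Big)dt,
\]
and let $D_{T,k}(A)=0$ otherwise. The estimator $\hat\Theta_T$ is any measurable minimizer of $\sum_k2^{-k}|D_{T,k}(A)|^2$ over $A\in\mathcal A$.
\end{definition}

\begin{thm}\label{thm:cons}
Let Assumption \ref{ass:main} hold. Then $\operatorname{dist}(\hat\Theta_T,\mathcal C)\to0$ almost surely as $T\to\infty$. In particular, $\hat\Theta_T$ is strongly consistent whenever $\Theta$ is identified.
\end{thm}

For the limiting distribution we need more structure. The estimator does not make use of it.

\begin{ass}\label{ass:local}
The space $\Omega$ is the path space of a two-sided process $(B,L)$. Here $B$ consists of finitely many independent fBms with arbitrary Hurst indices $H_j\in(0,1)$, and $L$ is an independent vector-valued L\'evy process. The flow shifts the increments. Let $\rho$ be the reversal $(B_t,L_t)_t\mapsto(-B_{-t},-L_{-t})_t$, and let $\mathcal G_\ell$ be generated by $(B_t,L_t)_{|t|\le\ell}$. There is $\ell_0\ge0$ such that, for all $t$, the vector $X_t$ is $\mathcal G_{|t|+\ell_0}$-measurable and $X_t\circ\rho=-X_{-t}$ almost surely.
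\end{ass}

This implies parts (ii) and (iii) of Assumption \ref{ass:main}. Indeed, $\rho$ preserves $\mathbb P$, and the past increments of an fBm are functions of the past increments of a Brownian motion, by the Mandelbrot--Van Ness representation.

\begin{thm}\label{thm:CLT}
Let Assumptions \ref{ass:main} and \ref{ass:local} hold. Let $\Theta$ be identified, regular, and an interior point of $\mathcal A$. Then, as $T\to\infty$,
\[
\sqrt T\,\vvec(\hat\Theta_T-\Theta)\xrightarrow{d}N(0,\mathcal V),
\]
where the possibly singular matrix $\mathcal V$ is given by \eqref{eq:V}. If Assumption \ref{ass:factor} also holds, regularity follows from identification.
\end{thm}

\begin{remark}
The rate cannot be improved uniformly. Suppose that $r_0$ is deterministic and that $X$ is the sum of a standard Brownian motion and an independent square-integrable noise. By Girsanov's theorem, the relative entropy between the laws of the observations under $\Theta$ and $\Theta+Q$ is at most $\frac12\E\int_0^T|Q(r_t-b)|^2dt=O(T|Q|^2)$.
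\end{remark}

\begin{remark}
For observations with mesh $\Delta$, replace $r$ by its piecewise constant interpolation $r^\Delta$. This changes $D_{T,k}$ by at most $CkT^{-1}\int_0^T|r_t-r^\Delta_t|\,dt$. The proofs then give consistency in probability when $\Delta\to0$. They give Theorem \ref{thm:CLT} when, in addition, $\sqrt T\sup_{|u|\le\Delta}\E|U_u-U_0|\to0$.
\end{remark}

\subsection{Examples and discussion}

An $H$-self-similar Hermite process of order $q$ is, up to a constant, the $L^2$-limit as $\epsilon\to0$ of the integrated Wick powers
\[
\int_0^t{:}\Big(\frac{B_{u+\epsilon}-B_{u-\epsilon}}{2\epsilon}\Big)^q{:}\,du,
\]
where $B$ has Hurst index $1-(1-H)/q$. This follows by dominated convergence in its spectral representation \cite{DM}. Hence Assumptions \ref{ass:main} and \ref{ass:local} hold for every linear combination, with vector coefficients, of independent fBms, Hermite processes, and centered L\'evy processes having a moment of order $p>1$. The number of sources may exceed $d$.

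These combinations also satisfy Assumption \ref{ass:factor}. The spectral densities $|\omega|^{1-2H}$ for distinct $H\in(0,1)$ are linearly independent in the required sense, since the exponents $2k+1-2H$ are all different. A noise with independent non-Gaussian components is purely non-Gaussian. Indeed, by Cram\'er's decomposition theorem, independent summands of a Gaussian variable are Gaussian, and by Lemma \ref{lem:cut} a nonzero scalar differential operator with constant coefficients cannot make a non-Gaussian noise Gaussian. Consequently, for all these noises there is a dichotomy at interior points of $\mathcal A$. Either $\Theta$ is not even locally identified, or the one estimator $\hat\Theta_T$ is asymptotically normal at rate $\sqrt T$.

Theorem \ref{thm:rank} gives the following special cases.
\begin{enumerate}
\item If $\operatorname{rank}(\sigma,\Theta\sigma,\dots,\Theta^{d-1}\sigma)=d$, then $\Theta$ is identified. Thus non-Gaussian shocks to a single rate may determine all $d^2$ parameters.
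\item Let the components of $X$ be independent fBms with distinct Hurst indices. Then \eqref{eq:rank} says that all $Q\Theta^k$ are diagonal. Hence $\Theta$ is identified if and only if each of its rows has a nonzero off-diagonal entry.
\item If $X=G$ and the $\Sigma_l$ span all symmetric matrices, then $\Theta$ is identified if and only if it is not a multiple of the identity.
\item If $X=G$ and there is only one matrix $\Sigma_1$, then $\Theta$ is never identified. To see this, take a left eigenvector $v$ and a nonzero column $u$ such that $\Sigma_1v^\top$ is a multiple of $u$. The real and imaginary parts of $uv$ solve \eqref{eq:rank}.
\end{enumerate}

The non-diagonal simulation in \cite{ILRSV} uses $\Theta=\left(\begin{smallmatrix}0.5&0.1\\0.1&0.3\end{smallmatrix}\right)$ and two fBms with the same Hurst index. By (iv), information beyond reversibility is needed there. By (i) and (ii), it is no longer needed if one of the rates also receives independent compound Poisson shocks, or if the two Hurst indices differ.

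Assumption \ref{ass:main}(ii) cannot be replaced by ergodicity. For $U_t=\cos(t+\Phi)$ with a uniform phase $\Phi$, every $A>0$ is compatible, although $Y$ is not Gaussian. Reversibility is a real restriction, and it typically fails for noise with leverage effects. We do not claim that $\mathcal V$ is minimal, and we do not treat observations with a fixed mesh.

\section{Proofs}\label{sec:proof}

We write $\|\cdot\|_q$ for $L^q$-norms, $L^q_0$ for the centered complex variables in $L^q(\Omega)$, $\langle h,g\rangle=\E[h\bar g]$, and $p'=p/(p-1)$. The letter $C$ denotes constants that may change from line to line.

A \emph{symbol} is a Schwartz function $a:\R\to\C^{1\times d}$. Writing $a(\omega)=\int\varphi(t)^\top e^{i\omega t}dt$, we put
\[
\xi[a]=\int\varphi^\top dX,\qquad U[a]=\int\varphi(t)^\top U_t\,dt,\qquad Y[a]=\int\varphi(t)^\top Y_t\,dt .
\]
These are continuous linear maps into $L^p_0$, and
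\[
\xi[a]=U[a(\Theta+i\omega)]=Y[a(\Theta^2+\omega^2)] .
\]
The symbol is called \emph{real} if $\varphi$ is real, that is, if $a(-\omega)=\overline{a(\omega)}$. Time reversal replaces $a(\omega)$ by $a(-\omega)$.

A \emph{multiplier} is a smooth matrix function $W$ with polynomially bounded derivatives and $W(-\omega)=\overline{W(\omega)}$. We denote the generalized process $a\mapsto\xi[aW]$ by $W\xi$. It is a Gaussian factor if, for all real symbols $a$ and $c$, the variable $g=\xi[aW]$ is Gaussian and \eqref{eq:stein} holds with $h=\xi[c]$. This property of a pair $(g,h)$ is preserved under $L^p$-limits, because Gaussian variables that converge in $L^p$ converge in every $L^q$.

For a scalar Schwartz function $\chi(\omega)=\int k(t)e^{i\omega t}dt$ with \emph{kernel} $k$, let
\[
\chi(D)h=\int k(t)\,h\circ\tau_t\,dt .
\]
This operator has norm at most $\|k\|_1$ on every $L^q$, and at most $\|\chi\|_\infty$ on $L^2$. Its adjoint is $\bar\chi(D)$, and $\chi(D)\xi[a]=\xi[\chi a]$.

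Finally, let $\mathcal D$ be the space of bounded variables $g$ that, for some integer $c\ge1$, are $\F_c$-measurable and satisfy $\E[g\mid\F_{-c}]=0$. By Assumption \ref{ass:main}(ii) and martingale convergence, $\mathcal D$ is dense in $L^q_0$ for $1\le q<\infty$. For $h,g\in\mathcal D$ and large $|t|$ we have $\langle h,g\circ\tau_t\rangle=0$. Hence the flow is mixing, and $\langle h,g\circ\tau_t\rangle\to0$ for all $h\in L^p_0$ and $g\in L^{p'}_0$.

\subsection{Auxiliary lemmas}

Assumption \ref{ass:main} is in force in the first four lemmas. Lemmas \ref{lem:cut} and \ref{lem:disp} prepare Lemma \ref{lem:rigid}, which is the main step towards identification. Lemma \ref{lem:N} rewrites Definition \ref{def:N}. Lemma \ref{lem:odd} is used only for Theorem \ref{thm:CLT}.

\begin{lemma}\label{lem:cut}
Let $h\in L^p_0$ and let $\mathcal E\subset\R$ be locally finite. There are $\chi_n\in C_c^\infty(\R\setminus\mathcal E)$ such that $\chi_n(D)h\to h$ in $L^p$.
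\end{lemma}

\begin{proof}
Let $\chi\in C_c^\infty(\R)$ equal one near zero. Strong continuity of the flow gives $\chi(\epsilon D)h\to h$ as $\epsilon\to0$. For fixed $\omega_0$, the operators $\chi((D-\omega_0)/\delta)$ are uniformly bounded on $L^p$. They tend to zero strongly on $L^2_0$ as $\delta\to0$, since mixing excludes atoms in the spectral measures. By density, they do so on $L^p_0$. It remains to use the functions
\[
\chi(\epsilon\omega)\Big(1-\sum_{\omega_0}\chi\big((\omega-\omega_0)/\delta\big)\Big),
\]
where $\omega_0$ runs over the points of $\mathcal E$ in the support of the first factor.
\end{proof}

A sequence $(\chi_n)$ with kernels $(k_n)$ is called \emph{dispersive} if $\|\chi_n\|_\infty$ and $\|k_n\|_2$ are bounded and $\|k_n\|_\infty\to0$.

\begin{lemma}\label{lem:disp}
Let $2\le q<\infty$ and $g\in\mathcal D$.
\begin{enumerate}
\item We have $\|\chi(D)g\|_q\le C_{g,q}\|k\|_2$ for every $\chi$ with kernel $k$.
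\item Let $Z_n=\re\sum_j\chi_{n,j}(D)h_j$ be a finite sum, where $h_j\in L^2_0$ and each $(\chi_{n,j})_n$ is dispersive. Then, for every bounded variable $\zeta$,
\[
\E[\zeta e^{iZ_n}]-\E[\zeta]\,e^{-\E Z_n^2/2}\to0 .
\]
\item If $(\chi_n)$ is dispersive and $|\chi_n|\le1$, then $\limsup_n\|\chi_n(D)g\|_q\le c_q\|g\|_2$, where $c_q$ depends only on $q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal P_m=\E[\,\cdot\mid\F_m]-\E[\,\cdot\mid\F_{m-1}]$ for $m\in\mathbb Z$. The variables $d_u=\mathcal P_0(g\circ\tau_u)$ are uniformly bounded and vanish outside $I=[-c-1,c]$. Therefore
\[
\mathcal P_m\chi(D)g=\int_Ik(m+u)\,d_u\circ\tau_m\,du
\]
is bounded by $C\kappa_m$, where $\kappa_m^2=\int_I|k(m+u)|^2du$. Since $\sum_m\kappa_m^2=(2c+1)\|k\|_2^2$, Burkholder's inequality proves (i).

For (ii), the operators are uniformly bounded on $L^2$. By density, we may therefore assume that $h_j\in\mathcal D$, and that $\zeta=1$ or $\zeta\in\mathcal D$, with a common $c$. Separating real and imaginary parts, we may take the $h_j$ and the kernels to be real. Put $\eta_m=\mathcal P_mZ_n$, and let $\kappa_m^2$ now be summed over $j$. Then $|\eta_m|\le C\kappa_m$, $\sum_m\kappa_m^2\le C$, and $\max_m\kappa_m\to0$ as $n\to\infty$. The Cauchy--Schwarz inequality gives
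\[
|\Cov(\eta_m^2,\eta_{m'}^2)|\le\kappa_m^2\kappa_{m'}^2\,\beta(m'-m).
\]
Here $\beta(m)$ is the $L^2$-norm, with respect to the indices $j_1,\dots,j_4$ and $u\in I^4$, of
\[
\Cov\big(d^{j_1}_{u_1}d^{j_2}_{u_2},(d^{j_3}_{u_3}d^{j_4}_{u_4})\circ\tau_m\big),
\qquad d^j_u=\mathcal P_0(h_j\circ\tau_u).
\]
The function $\beta$ does not depend on $n$, and it vanishes at infinity by mixing and dominated convergence. It follows that $\sum_m\eta_m^2-\E Z_n^2\to0$ in $L^2$.

We have $e^{ix}=(1+ix)\exp(-x^2/2+O(|x|^3))$, and all partial products of the factors $1+i\eta_m$ are uniformly bounded. Hence
\[
\E[\zeta e^{iZ_n}]=e^{-\E Z_n^2/2}\,\E\Big[\zeta\prod_m(1+i\eta_m)\Big]+o(1).
\]
For $\zeta=1$, the last expectation equals one by the martingale property. For $\zeta\in\mathcal D$, the martingale property removes the factors with $m>c$. Those with $-c<m\le c$ tend to one uniformly. The product of the remaining factors is $\F_{-c}$-measurable, so the expectation tends to zero. This proves (ii).

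By (i) with exponent $2q$, the $q$th absolute powers of the real and imaginary parts of $\chi_n(D)g$ are uniformly integrable. By (ii), their subsequential limits in law are centered Gaussian with variance at most $\|g\|_2^2$. This proves (iii).
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $W$ be a real-analytic $d\times d$ multiplier that is invertible at every point and tends to $I$ at infinity. If $W\xi\eqd\xi$, then $(W-I)\xi$ is a Gaussian factor.
\end{lemma}

\begin{proof}
For every $n\in\mathbb Z$, we have $\xi[aW^n]\eqd\xi[a]$ jointly over all compactly supported symbols $a$.

\textbf{Step 1: Localization.}
By analytic perturbation theory \cite[Chapter II, \S1]{Kato}, there is a locally finite set $\mathcal E$ such that, on each component $J$ of $\R\setminus\mathcal E$, the distinct eigenvalues of $W$ and their Riesz projections are analytic functions. Let $(\lambda,\Pi)$ be one such pair.

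If $|\lambda|\not\equiv1$, the points of $J$ where $|\lambda|=1$ are isolated. Otherwise $\lambda=e^{i\phi}$ with $\phi$ real and analytic, and either the zeros of $\phi''$ are isolated or $\phi$ is affine. In the affine case, $\det(W-e^{i\phi}I)$ extends analytically to $\R$ and so vanishes everywhere. Since $W\to I$, this forces $\lambda\equiv1$.

Call a symbol $a$ \emph{elementary} if it has compact support in some $J$, satisfies $a=a\Pi$ for some pair $(\lambda,\Pi)$, and one of the following holds on a neighborhood of its support:
\begin{enumerate}[label=(\alph*)]
\item $|\lambda|<1$ throughout, or $|\lambda|>1$ throughout;
\item $\lambda=e^{i\phi}$ with $\phi$ real and $\phi''\ne0$;
\item $\lambda=1$.
\end{enumerate}
Apply Lemma \ref{lem:cut} to remove $\mathcal E$, decompose with the Riesz projections, and apply the lemma again to remove the finitely many isolated points in each support. This shows that every $\xi[a]$ is an $L^p$-limit of finite sums $\sum_j\xi[a_j]$ with elementary $a_j$. Since the cutoffs and the projections commute with $W$, every $\xi[a(W-I)]$ is likewise a limit of finite sums $\sum_j\xi[a_j(W-I)]$.

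\textbf{Step 2: Elementary symbols.}
Let $a$ be elementary. Choose a smooth $\chi$ with values in $[0,1]$, compactly supported in the above neighborhood and equal to one on the support of $a$. Put
\[
\mathcal T_n=(\chi\lambda^n)(D),\qquad h_k=\xi[a(\lambda^{-1}W-I)^k].
\]
Then $h_k=0$ for $k\ge d$. The binomial formula gives, for $n\in\mathbb Z$,
\begin{equation}\label{eq:binom}
h_k\eqd\xi[a(\lambda^{-1}W-I)^kW^n]=\mathcal T_n\sum_{j=0}^{d-1}\binom njh_{k+j}.
\end{equation}

In case (a), the $L^1$-norm of the kernel of $\mathcal T_n$ is at most $C\|\chi\lambda^n\|_{C^2}$. This decays exponentially as $n\to\infty$ or as $n\to-\infty$. Hence $\xi[a]=h_0=0$.

In cases (b) and (c), we have $\mathcal T_n^*\mathcal T_nh=h$ for every $h$ in the span of the $h_k$. Thus, for $g\in\mathcal D$,
\begin{equation}\label{eq:dual}
|\langle h,g\rangle|=|\langle\mathcal T_nh,\mathcal T_ng\rangle|\le\|\mathcal T_nh\|_p\|\mathcal T_ng\|_{p'} .
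\end{equation}
The last factor is bounded in $n$ by Lemma \ref{lem:disp}(i) and Plancherel's theorem. Suppose that $h_k\neq0$ for some $k\ge1$, and take the largest such $k$. By \eqref{eq:binom}, $\|\mathcal T_n(h_{k-1}+nh_k)\|_p=\|h_{k-1}\|_p$. By \eqref{eq:dual}, $\langle h_{k-1}+nh_k,g\rangle$ is then bounded in $n$. So $\langle h_k,g\rangle=0$ for all $g\in\mathcal D$, which gives $h_k=0$, a contradiction. Therefore $h_k=0$ for all $k\ge1$, and
\begin{equation}\label{eq:action}
\xi[aW^n]=\mathcal T_n\xi[a]\ \text{ in case (b)},\qquad\xi[aW^n]=\xi[a]\ \text{ in case (c)}.
\end{equation}

In case (b), van der Corput's lemma bounds the kernel of $\chi e^{in\phi}$ uniformly by $Cn^{-1/2}$, so this sequence is dispersive. Since $\|\mathcal T_nh_0\|_p=\|h_0\|_p$, inequality \eqref{eq:dual} and Lemma \ref{lem:disp}(iii) yield
\[
|\langle h_0,g\rangle|\le c_{p'}\|h_0\|_p\|g\|_2,\qquad g\in\mathcal D .
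\]
By the Riesz representation theorem and the density of $\mathcal D$ in $L_0^{p'}$, we conclude that $\xi[a]\in L^2$.

\textbf{Step 3: Conclusion.}
Let $\mathcal H_b$ and $\mathcal H_c$ be the real spans of the variables $\re\xi[a]$ with $a$ elementary of type (b) and of type (c), respectively. Let $z\in\mathcal H_b$ and $h\in\mathcal H_c$. By \eqref{eq:action}, $(z,h)\eqd(Z_n,h)$ for a sequence $Z_n$ as in Lemma \ref{lem:disp}(ii). Taking $\zeta=e^{ih}$ there, we obtain
\[
\E e^{i(z+h)}=e^{-\E z^2/2}\,\E e^{ih}.
\]
So $\mathcal H_b$ is a Gaussian space independent of $\mathcal H_c$. Consequently \eqref{eq:stein} holds for $g\in\mathcal H_b$ and $h\in\mathcal H_b+\mathcal H_c$.

Let $a$ be any real symbol. By Steps 1 and 2, $\xi[a]$ lies in the $L^p$-closure of $\mathcal H_b+\mathcal H_c$. Multiplication by $W-I$ preserves the type of an elementary symbol, and $\xi[a_j(W-I)]=0$ for types (a) and (c). Hence $\xi[a(W-I)]$ lies in the closure of $\mathcal H_b$. Passing to the limit completes the proof.
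\end{proof}

For $Q,A\in\R^{d\times d}$, we introduce the multipliers
\[
K_Q=-2i\omega\,Q(\Theta^2+\omega^2)^{-1},\qquad P_A=(A\Theta+\omega^2)(\Theta^2+\omega^2)^{-1}.
\]
Note that $K_Q=Q(\Theta+i\omega)^{-1}-Q(\Theta-i\omega)^{-1}$ and $P_\Theta=I$.

\begin{lemma}\label{lem:N}
We have $Q\in\mathcal N_A$ if and only if $K_Q\xi$ is a Gaussian factor and
\begin{equation}\label{eq:orth}
\E\big[\xi[aK_Q]\,\xi[aP_A]\big]=0\quad\text{for every real symbol }a .
\end{equation}
\end{lemma}

\begin{proof}
We have $\xi[aK_Q]=Y[-2i\omega aQ]$. By Lemma \ref{lem:cut} with $\mathcal E=\{0\}$, the process $K_Q\xi$ is therefore a Gaussian factor if and only if $QY$ is. Assume that this is the case.

The process $Y$ is continuously differentiable in $L^p$, and so the Gaussian process $QY$ is continuously differentiable in $L^{p'}$. Hence $\Gamma_Q\in C^2$ and $\Gamma_Q''(t)=-\E[Y_t'(QY_0')^\top]$. The function $\Psi=A\Theta\Gamma_Q-\Gamma_Q''$ vanishes at infinity by mixing. It is even, because $Y=(\Theta^2+\omega^2)^{-1}\xi$ has the same law as its time reversal.

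If $a$ is the symbol of $\varphi$, the expectation in \eqref{eq:orth} equals
\[
2\iint\varphi(t)^\top\Psi(t-s)\varphi'(s)\,ds\,dt=\iint\varphi(t)^\top(\Psi-\Psi^\top)'(t-s)\varphi(s)\,ds\,dt,
\]
with the derivative taken in the sense of distributions. The kernel on the right defines a symmetric bilinear form. By polarization, \eqref{eq:orth} holds if and only if $\Psi-\Psi^\top$ is constant. Since $\Psi$ vanishes at infinity, this is \eqref{eq:sym}.
\end{proof}

On the space of Assumption \ref{ass:local}, a variable $F$ is called \emph{odd} if $F\circ\rho=-F$, and \emph{even} if $F\circ\rho=F$.

\begin{lemma}\label{lem:odd}
There is a constant $C$, depending only on the Hurst indices, such that for all $\ell>0$ and all real odd $F,\tilde F\in L^2(\mathcal G_\ell)$,
\begin{equation}\label{eq:short}
\int_\R\big|\E[F\,(\tilde F\circ\tau_t)]\big|\,dt\le C\ell\,\|F\|_2\|\tilde F\|_2 .
\end{equation}
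Moreover, $T^{-1/2}\int_0^TF\circ\tau_t\,dt$ converges in law to a centered Gaussian variable with variance $\int_\R\E[F\,(F\circ\tau_t)]\,dt$.
\end{lemma}

\begin{proof}
The constants below do not depend on the law of $L$. By self-similarity of $B$, we may thus take $\ell=1$. Let $\delta=2-2\max_jH_j>0$, with $\delta=1$ if there is no fBm.

\textbf{Step 1: Linear functionals.}
Let $\mathfrak H$ be the Gaussian Hilbert space spanned by the variables $B^j(\psi)=\int\psi\,dB^j$, where $\psi$ is a step function on $[-1,1]$. We have $\|B^j(\psi)\|_2^2=c_j\int|\hat\psi|^2|\omega|^{1-2H_j}d\omega$. Any $f\in C^1[-1,1]$ has a Lipschitz extension supported in $[-2,2]$ with $\int|\hat f|^2|\omega|^{2H_j-1}d\omega\le C\|f\|_{C^1}^2$, because $|2H_j-1|<1$. Hence
\begin{equation}\label{eq:CM}
\Big|\int\psi f\Big|\le C\|f\|_{C^1}\|B^j(\psi)\|_2 .
\end{equation}
In particular, there is $e_j$ in the closed span of the $B^j(\psi)$ with $\langle e_j,B^j(\psi)\rangle=\int\psi$.

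Define $\mathcal R_t$ on $\mathfrak H$ by $\langle x,\mathcal R_ty\rangle=\E[x\,(y\circ\tau_t)]$. For $|t|\ge3$,
\[
\langle B^j(\psi),\mathcal R_tB^j(\tilde\psi)\rangle=H_j(2H_j-1)\iint\psi(u)\tilde\psi(v)|t+v-u|^{2H_j-2}\,du\,dv .
\]
The function $|t+v-u|^{2H_j-2}-|t|^{2H_j-2}$ has $C^2$-norm $O(|t|^{-1-\delta})$ on $[-1,1]^2$. Applying \eqref{eq:CM} in each variable, we obtain
\begin{equation}\label{eq:rankone}
\|\mathcal R_t-\mathcal R^0_t\|\le C|t|^{-1-\delta},\qquad
\mathcal R^0_t=\sum_jH_j(2H_j-1)|t|^{2H_j-2}\,e_j\otimes e_j .
\end{equation}
The reversal acts on $\mathfrak H$ by the orthogonal map $O:B^j(\psi)\mapsto B^j(\check\psi)$. Since $\int\check\psi=\int\psi$, we have $\mathcal R_t^0O=\mathcal R_t^0$.

\textbf{Step 2: Proof of \eqref{eq:short}.}
For $|t|\ge3$, the variables $F$ and $\tilde F\circ\tau_t$ are conditionally independent given $B$. For these $t$ we may replace $F$ and $\tilde F$ by their conditional expectations given $B$, which are still odd. Let $f_n,\tilde f_n\in\mathfrak H^{\otimes n}$ be the kernels of their Wiener chaos expansions. Oddness means that $O^{\otimes n}\tilde f_n=-\tilde f_n$. So $\tilde f_0=0$, and $(\mathcal R^0_t)^{\otimes n}\tilde f_n=0$ for $n\ge1$. Therefore
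\[
\E[F\,(\tilde F\circ\tau_t)]=\sum_{n\ge1}n!\,\big\langle f_n,\big(\mathcal R_t^{\otimes n}-(\mathcal R^0_t)^{\otimes n}\big)\tilde f_n\big\rangle .
\]
For large $|t|$, both operators have norm at most $1/2$. The difference of their tensor powers then has norm at most $n2^{1-n}\|\mathcal R_t-\mathcal R^0_t\|$. By \eqref{eq:rankone}, the covariance is at most $C|t|^{-1-\delta}\|F\|_2\|\tilde F\|_2$ in absolute value. The Cauchy--Schwarz inequality handles the remaining bounded range of $t$.

\textbf{Step 3: The limit theorem.}
By \eqref{eq:short}, the variance of $T^{-1/2}\int_0^TF\circ\tau_t\,dt$ has the stated limit and is at most $C\|F\|_2^2$. It thus suffices to treat a dense set of odd $F$.

Consider products $\mathcal W\Phi$ of the following kind. The factor $\mathcal W$ is a Wick product of variables $B^j(\psi)$, with each $\psi$ even or odd. The factor $\Phi$ is a bounded even or odd function of $(L_t)_{|t|\le1}$. These products span a dense subspace of $L^2(\mathcal G_1)$, and each of them is even or odd. We may therefore assume that $F$ is a finite sum of odd products. In an odd product, some $\psi$ is odd or $\E\Phi=0$.

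By the method of moments, it suffices to prove the following for $k\ge3$: the joint cumulant of $k$ odd products, shifted by $t_1,\dots,t_k$, has integral $o(T^{k/2})$ over $[0,T]^k$. By the Leonov--Shiryaev formula and the diagram formula \cite{PT}, this cumulant is a finite sum of terms. Each term is indexed by a pairing of the Gaussian factors, with no pair inside one product, and by a partition of $\{1,\dots,k\}$. The pairs and the blocks together connect $\{1,\dots,k\}$. The term is the product of the covariances of the pairs and of the joint cumulants of the shifted $\Phi$'s in each block.

A pair joining $u$ and $v$ contributes at most $C(1+|t_u-t_v|)^{-\delta}$. If the pair contains an odd $\psi$, then $\int\psi=0$, and \eqref{eq:rankone} improves this bound to $C(1+|t_u-t_v|)^{-1-\delta}$. A block cumulant is bounded. By the independence of the increments of $L$, it vanishes unless all its times are within distance $2k$ of each other.

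Join $u\ne v$ by a \emph{short link} if they lie in one block or are joined by a pair containing an odd $\psi$. Each short link supplies a bounded integrable function of $t_u-t_v$. In a nonzero term every vertex has a short link, so the short links form $c\le k/2$ connected components. Choose a spanning tree in each component. If $c=1$, integration along the tree gives $O(T)$. If $c\ge2$, some pair joins two different components, and we root their trees at its endpoints. Integrating out all non-root variables leaves at most
\[
CT^{c-2}\int_0^T\!\!\int_0^T(1+|s-t|)^{-\delta}\,ds\,dt=o(T^c).
\]
In both cases the integral is $o(T^{k/2})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:set}}

\begin{proof}
Let $Q=A-\Theta$ and
\[
M=(A+i\omega)(\Theta+i\omega)^{-1}=I+Q(\Theta+i\omega)^{-1}.
\]
Both $M$ and $M^{-1}$ are multipliers, and
\begin{equation}\label{eq:MM}
M-\bar M=K_Q,\qquad M+\bar M=2P_A .
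\end{equation}
The derivative of $X^A$ is $M\xi$. Since $X$ is reversible and $M(-\omega)=\bar M(\omega)$, the time reversal of $M\xi$ has the law of $\bar M\xi$. As $X^A$ is continuous in $L^p$, the matrix $A$ is compatible if and only if
\begin{equation}\label{eq:compat}
M\xi\eqd\bar M\xi .
\end{equation}

If \eqref{eq:compat} holds, Lemma \ref{lem:rigid} applies to $W=\bar M^{-1}M$. Since $K_Q=\bar M(W-I)$, the process $K_Q\xi$ is a Gaussian factor. By Lemma \ref{lem:N}, it remains to show that \eqref{eq:compat} and \eqref{eq:orth} are equivalent whenever $K_Q\xi$ is a Gaussian factor.

Let $a$ be a real symbol, $g=\xi[aK_Q]$ and $h=\xi[a\bar M]$. By \eqref{eq:stein},
\[
\frac d{du}\E e^{i(h+ug)}=-\E[g(h+ug)]\,\E e^{i(h+ug)} .
\]
Solving this equation on $[0,1]$ and using \eqref{eq:MM}, we get
\[
\E e^{i\xi[aM]}=\E e^{i\xi[a\bar M]}\,\exp\big(-\E\big[\xi[aK_Q]\,\xi[aP_A]\big]\big).
\]
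Thus \eqref{eq:orth} implies \eqref{eq:compat}. For the converse, replace $a$ by $\epsilon a$, with $\epsilon>0$ so small that the characteristic functions do not vanish.

Finally, if no $v^\top Y$ with $v\ne0$ is Gaussian, then $\mathcal N_A=\{0\}$ for every $A$. This gives the last claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rank}}

\begin{proof}
\textbf{Step 1: The sets $\mathcal N_A$.}
If $K_Q\xi$ is Gaussian, then so is its independent summand $K_Q\sigma\,dZ/dt$, by Cram\'er's theorem. Multiplying by $\det(\Theta^2+\omega^2)$ and using Assumption \ref{ass:factor}(i), we get $K_Q\sigma=0$. Conversely, if $K_Q\sigma=0$, then $K_Q\xi=K_Q\,dG/dt$ is a Gaussian factor.

In that case, the expectation in \eqref{eq:orth} equals
\[
\int_0^\infty a(N+N^*)a^*\,d\omega,\qquad N=\sum_lf_l\,K_Q\Sigma_lP_A^\top .
\]
Since $N$ is purely imaginary, \eqref{eq:orth} says that $N$ is symmetric almost everywhere. The entries of $(i\omega)^{-1}K_Q\Sigma_lP_A^\top$ are real rational functions of $\omega^2$. Assumption \ref{ass:factor}(ii) and Lemma \ref{lem:N} now give
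\begin{equation}\label{eq:NA}
Q\in\mathcal N_A\iff K_Q\sigma=0\ \text{ and }\ K_Q\Sigma_lP_A^\top\text{ is symmetric for all }l\text{ and }\omega .
\end{equation}

The stable matrix $\Theta$ is the principal square root of $\Theta^2$, and hence a real polynomial in $\Theta^2$. Expanding $K_Q$ at infinity, we see that $K_Q\sigma=0$ if and only if $Q\Theta^k\sigma=0$ for all $k\ge0$. In the same way, $K_Q\Sigma_l$ is symmetric if and only if all $Q\Theta^k\Sigma_l$ are symmetric. By the Cayley--Hamilton theorem, $\mathcal N_\Theta$ is the solution space of \eqref{eq:rank}. Thus (iii) and (iv) are equivalent.

For a stable $A=\Theta+Q$ and $s\in\C$, put
\[
\mathsf M(s)=(A+s)(\Theta+s)^{-1},\qquad
\Psi_l(s)=\mathsf M(s)\Sigma_l\mathsf M(-s)^\top-\mathsf M(-s)\Sigma_l\mathsf M(s)^\top .
\]
By \eqref{eq:MM}, $\Psi_l(i\omega)$ is the antisymmetric part of $2K_Q\Sigma_lP_A^\top$. Theorem \ref{thm:set} and \eqref{eq:NA} yield
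\begin{equation}\label{eq:CA}
A\in\mathcal C\iff\mathsf M(s)\sigma\equiv\sigma\ \text{ and }\ \Psi_l\equiv0\text{ for all }l .
\end{equation}

\textbf{Step 2: An eigenvector form of (iv).}
We claim that (iv) fails if and only if there are $\lambda\in\C$ and a nonzero $S\in\C^{d\times d}$ with
\begin{equation}\label{eq:hautus}
S\Theta=\lambda S,\qquad S\sigma=0,\qquad S\Sigma_l=\Sigma_lS^\top\ \text{ for all }l .
\end{equation}
The complex solution space of \eqref{eq:rank} is invariant under right multiplication by $\Theta$. If it is nonzero, it contains an eigenvector $S$ of this map. Conversely, the real and imaginary parts of any $S$ in \eqref{eq:hautus} solve \eqref{eq:rank}. This proves the claim.

If $\lambda$ has geometric multiplicity one, then $S=uv$, where $v$ is a left eigenvector and $u$ is a nonzero column. The matrix $u(v\Sigma_l)$ is symmetric if and only if $v\Sigma_l$ is a multiple of $u^\top$. Hence (iv) and (v) are equivalent under the stated condition.

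\textbf{Step 3: (iv) implies (i).}
Suppose that $A\in\mathcal C$ and $A\ne\Theta$. The rational function $\mathsf M$ is nonconstant and tends to $I$ at infinity. It therefore has a pole at $-\lambda$ for some eigenvalue $\lambda$ of $\Theta$. Let $R\neq0$ be the leading Laurent coefficient there. The identities $\mathsf M(s)(\Theta+s)=A+s$ and $\mathsf M(s)\sigma=\sigma$ give $R\Theta=\lambda R$ and $R\sigma=0$.

Since $\re\lambda>0$ and both $A$ and $\Theta$ are stable, $\mathsf M(\lambda)$ is finite and invertible. Comparing the coefficients of the highest-order pole at $-\lambda$ in $\Psi_l\equiv0$, we find
\[
R\Sigma_l\mathsf M(\lambda)^\top=\mathsf M(\lambda)\Sigma_lR^\top .
\]
Hence $S=\mathsf M(\lambda)^{-1}R$ satisfies \eqref{eq:hautus}, and (iv) fails.

\textbf{Step 4: (ii) implies (iv).}
Let $S\ne0$ satisfy \eqref{eq:hautus}. We construct compatible matrices $\Theta+Q$ with arbitrarily small $Q\ne0$. For small $Q$ these matrices are stable, so it suffices to verify the right side of \eqref{eq:CA}.

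If $\lambda$ is real, we may take $S$ real and put $Q=\epsilon S$. Then $\mathsf M(s)=I+\epsilon S/(s+\lambda)$, so $\mathsf M(s)\sigma=\sigma$. Moreover, $\mathsf M(s)\Sigma_l\mathsf M(-s)^\top$ is a linear combination of the symmetric matrices $\Sigma_l$, $S\Sigma_l$ and $S\Sigma_lS^\top$. Hence $\Psi_l\equiv0$.

If $\lambda$ is not real, the contraction principle gives, for small $\epsilon>0$, a solution $R=\epsilon S+O(\epsilon^2)$ of
\[
R=\epsilon\Big(I+\frac R{2\lambda}+\frac{\bar R}{\lambda+\bar\lambda}\Big)S .
\]
It satisfies $R\Theta=\lambda R$ and $R\sigma=0$. The real matrix $Q=R+\bar R$ is nonzero, since $Q(\Theta-\bar\lambda)=(\lambda-\bar\lambda)R$. We have
\[
\mathsf M(s)=I+\frac R{s+\lambda}+\frac{\bar R}{s+\bar\lambda},\qquad\mathsf M(s)\sigma=\sigma,\qquad R=\epsilon\,\mathsf M(\lambda)S .
\]
The function $\Psi_l$ has at most simple poles, located at $\pm\lambda$ and $\pm\bar\lambda$. Its residue at $-\lambda$ is
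\[
\epsilon\,\mathsf M(\lambda)\big(S\Sigma_l-\Sigma_lS^\top\big)\mathsf M(\lambda)^\top=0 .
\]
Since $\Psi_l$ is odd and has real coefficients, the other residues vanish too. As $\Psi_l$ vanishes at infinity, $\Psi_l\equiv0$.

Finally, (i) trivially implies (ii), and the proof is complete.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cons}}

\begin{proof}
Adding a constant vector to $r$ multiplies $D_{T,k}(A)$ by a number of modulus one, because $\int\check\varphi_k=\int\varphi_k$. So we may assume that $b=0$.

Let $\mathbb H$ be the real Hilbert space of complex sequences with $\|z\|^2=\sum_k2^{-k}|z_k|^2<\infty$. The estimator minimizes the norm of $D_T(A)=(D_{T,k}(A))_k$. Define $F(A)=(F_k(A))_k\in\mathbb H$ and its time average by
\[
F_k(A)=e^{i\int\varphi_k^\top dX^A}-e^{i\int\check\varphi_k^\top dX^A},\qquad\bar F_T(A)=\frac1T\int_0^TF(A)\circ\tau_t\,dt .
\]
Let $t\ge k$. By \eqref{eq:link}, replacing $r$ by $U$ changes $x_t^A(\varphi_k)$ and $x_t^A(\check\varphi_k)$ by at most $Cke^{-c(t-k)}|r_0-U_0|$, for some $c>0$. Extending the time integral to $[0,T]$ changes $D_{T,k}$ by at most $4k/T$, and this bound also holds when $2k\ge T$. Hence
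\begin{equation}\label{eq:replace}
\sup_{A\in\mathcal A}\|D_T(A)-\bar F_T(A)\|\le C(1+|r_0-U_0|)/T .
\end{equation}

The derivative of $F_k$ with respect to $A$ is bounded by $\Lambda_k=\int(|\varphi_k(u)|+|\varphi_k(-u)|)|U_u|\,du$, and $\E\Lambda_k\le2k\,\E|U_0|$. Thus $F$ is almost surely continuously differentiable as a map into $\mathbb H$. Its derivative $\dot F$ is bounded by the integrable variable $\sum_k2^{-k/2}\Lambda_k$. The ergodic theorem, applied to this variable and to $F$ on finite nets of $\mathcal A$, gives
\[
\sup_{A\in\mathcal A}\|\bar F_T(A)-\E F(A)\|\to0\quad\text{almost surely}.
\]
Since $\E F(\Theta)=0$, it follows that the continuous function $A\mapsto\|\E F(A)\|$ tends to zero along $\hat\Theta_T$.

We have $\E|\int\varphi^\top dX^A|\le C\|\varphi\|_*$, and the $\varphi_k$ are dense. Therefore $\E F(A)=0$ if and only if $X^A$ and its reversal have the same characteristic functional, that is, if and only if $A\in\mathcal C$. Compactness of $\mathcal A$ completes the proof.
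\end{proof}

\subsection{Proof of Theorem \ref{thm:CLT}}

\begin{proof}
We keep the notation of the preceding proof and put $\mathcal J=\E\dot F(\Theta):\R^{d\times d}\to\mathbb H$.

\textbf{Step 1: The map $\mathcal J$ is injective.}
Let $a_k$ be the symbol of $\varphi_k$. The derivative of $\int\varphi_k^\top dX^A$ in the direction $Q$ is $\xi[a_kQ(\Theta+i\omega)^{-1}]$. Using the reversibility of $X$ in the term containing $\check\varphi_k$, we obtain
\[
(\mathcal JQ)_k=i\,\E\big[\xi[a_kK_Q]\,e^{i\xi[a_k]}\big].
\]
Suppose that $\mathcal JQ=0$. Since $K_Q\xi=-2QY'$, the right side is continuous in $\varphi_k$ with respect to $\|\cdot\|_*$. Hence
\begin{equation}\label{eq:inf}
\E\big[\xi[aK_Q]\,e^{i\xi[a]}\big]=0\quad\text{for every real symbol }a .
\end{equation}
Applying \eqref{eq:inf} to $ae^{uK_Q}$ shows that $\E\exp(i\xi[ae^{uK_Q}])$ has zero derivative in $u\in\R$. Thus $e^{uK_Q}\xi\eqd\xi$. By Lemma \ref{lem:rigid}, $u^{-1}(e^{uK_Q}-I)\xi$ is a Gaussian factor for $u\ne0$. Letting $u\to0$, so is $K_Q\xi$.

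Now \eqref{eq:stein} and \eqref{eq:inf}, applied to small multiples of $a$, give $\E[\xi[aK_Q]\,\xi[a]]=0$. By Lemma \ref{lem:N}, $Q\in\mathcal N_\Theta$. Regularity gives $Q=0$.

\textbf{Step 2: Fluctuations at $\Theta$.}
By Assumption \ref{ass:local}, $(\int\varphi^\top dX)\circ\rho=\int\check\varphi^\top dX$. So $F_k(\Theta)$ is odd. It is also $\mathcal G_{k+\ell_0}$-measurable and bounded by two. Inequality \eqref{eq:short} gives
\begin{equation}\label{eq:tight}
T\,\E\|\bar F_T(\Theta)\|^2\le C\sum_k2^{-k}(k+\ell_0)<\infty .
\end{equation}
Put
\begin{equation}\label{eq:V}
\Xi=-\vvec\big((\mathcal J^*\mathcal J)^{-1}\mathcal J^*F(\Theta)\big),\qquad
\mathcal V=\int_\R\E\big[\Xi\,(\Xi\circ\tau_t)^\top\big]\,dt .
\end{equation}
Every linear combination of the entries of $\Xi$ has the form $\sum_k\re(c_kF_k(\Theta))$ with $|c_k|\le C2^{-k/2}$. By \eqref{eq:short}, the integral in \eqref{eq:V} converges absolutely. Lemma \ref{lem:odd} applies to each partial sum of the series. The terms with $k>n$ contribute at most $C\sum_{k>n}2^{-k/2}(k+\ell_0)^{1/2}$ to the $L^2$-norm of the normalized time integral, uniformly in $T$. By the Cram\'er--Wold device,
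\begin{equation}\label{eq:Xi}
T^{-1/2}\int_0^T\Xi\circ\tau_t\,dt\xrightarrow{d}N(0,\mathcal V).
\end{equation}

\textbf{Step 3: Linearization.}
By dominated convergence, $\E\sup_{|A-\Theta|\le\epsilon}\|\dot F(A)-\dot F(\Theta)\|\to0$ as $\epsilon\to0$. Together with the ergodic theorem and \eqref{eq:replace}, this gives
\begin{equation}\label{eq:lin}
D_T(A_T)=\bar F_T(\Theta)+\mathcal J(A_T-\Theta)+o_P(|A_T-\Theta|)+O_P(1/T)
\end{equation}
for all random $A_T\in\mathcal A$ that converge to $\Theta$ in probability. By Theorem \ref{thm:cons}, this applies to $\hat\Theta_T$. Since $\|D_T(\hat\Theta_T)\|\le\|D_T(\Theta)\|$, Step 1 and \eqref{eq:tight} imply that $\hat\Theta_T-\Theta=O_P(T^{-1/2})$.

Let $\tilde\Theta_T=\Theta-(\mathcal J^*\mathcal J)^{-1}\mathcal J^*\bar F_T(\Theta)$. It lies in $\mathcal A$ with probability tending to one. The vector $z_T=\bar F_T(\Theta)+\mathcal J(\tilde\Theta_T-\Theta)$ is $O_P(T^{-1/2})$ and orthogonal to the range of $\mathcal J$. Using \eqref{eq:lin} on both sides of $\|D_T(\hat\Theta_T)\|^2\le\|D_T(\tilde\Theta_T)\|^2$, we obtain
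\[
\|z_T\|^2+\|\mathcal J(\hat\Theta_T-\tilde\Theta_T)\|^2\le\|z_T\|^2+o_P(1/T).
\]
Hence $\hat\Theta_T-\tilde\Theta_T=o_P(T^{-1/2})$. Since $\sqrt T\vvec(\tilde\Theta_T-\Theta)$ is the left side of \eqref{eq:Xi}, the limit theorem follows. The last assertion is part of Theorem \ref{thm:rank}.
\end{proof}

\end{document}
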